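# Effective Key Length of Closed-Loop Privacy in Cloud-based Data-Driven Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseinalizadeh and Monshizadeh hide a closed loop from the cloud that designs its controller by secretly perturbing a robust gain. We determine how much such a perturbation can hide. Our measure is the effective key length: the logarithm of the number of guesses that the cloud needs to find the closed-loop frequency response within relative error $\varepsilon$, at all but a fixed small fraction of frequencies. We consider controllable systems with $n$ states and clean data. We allow either one input, or a fixed number of inputs with a rotation-invariant set of perturbations, which covers the original scheme.

If the admissible closed loops share a quadratic Lyapunov function, the key length is $O(\varepsilon^{-2})$, regardless of $n$ and of the privacy budget. If they share any Lyapunov function, it is $O(\varepsilon^{-2}\log n)$. For small $\varepsilon$, both orders are attained on every system whose controllability index is large enough in terms of $\varepsilon$. Without a common Lyapunov function, an explicit mechanism attains a key length linear in $n$, which is optimal for one input and fixed small $\varepsilon$. A dynamic variant of this mechanism applies to data with disturbance.

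## I. Introduction

Outsourcing a controller design gives the cloud an opportunity to learn the closed-loop dynamics, and this knowledge is a resource for stealthy attacks [2]. The scheme in [1] uses robustness as a remedy. The cloud returns a gain together with a certified perturbation radius, called the privacy budget, and the system designer spends this budget on a secret change of the gain. It is proved in [1] that the cloud cannot determine the resulting closed-loop matrix uniquely. An attacker, however, often needs only an approximate model. We ask how hard such a model is to guess, and how much harder a better certificate could make it.

*Related studies:* Privacy of transformation-based methods is measured in [3] by the dimension of the adversary's uncertainty set, and [4] shows that side knowledge can undermine these methods. The set of closed loops certified in [1] has dimension $mn$ for $m$ inputs, which suggests that privacy grows with the size of the system. Stable switching among closed loops is also used in moving target defense [5]. We measure secrecy by the probability of an approximately correct guess, as in [6]. This leads to metric entropy, whose use for sets of linear systems goes back to Zames [7]; see also [8].

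A second class of studies concerns the strength of Lyapunov certificates. Quadratic functions can be conservative by a factor that grows with the dimension [9], and stable switched systems can require arbitrarily complex certificates [10]. A limit for quadratic functions therefore says little about other certificates. The orders $\varepsilon^{-2}$ and $\varepsilon^{-2}\log n$ are familiar from the entropy of Hilbert–Schmidt ellipsoids [12] and of the $\ell_1$ ball [11]. Our main result is that stability under switching alone forces the second bound, in the setting described below. We are not aware of an earlier bound of this kind.

For one input, or a fixed number of inputs with rotation-invariant perturbations, the contributions are:

1. A bound on the key length under quadratic certificates that is independent of $n$.
2. A logarithmic bound under arbitrary common Lyapunov functions, and examples matching both bounds when the controllability index is large.
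3. Lightweight mechanisms that give up the common Lyapunov function and reach a key length linear in $n$, or in the controller memory.

These results do not contradict [1], whose privacy notion is weaker. They concern large systems, and we do not optimize the constants.

*Notation:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The unit circle $\mathbb T$ carries the uniform probability measure $\mu$. For a matrix function $L$ on $\mathbb T$, we set $\|L\|_2^2=\int\|L\|_F^2\,d\mu$ and $\|L\|_\infty=\sup\|L\|$. Stable means Schur stable, and $\chi_A(z)=\det(zI-A)$.

*Organization:* Section II formulates the problem. Sections III and IV treat systems without and with disturbance. Section V gives two illustrations and Section VI concludes. The logarithmic bound is proved in the Appendix.

## II. Preliminaries and Problem setup

### A. Preliminaries

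A set $\mathcal M$ of square matrices is *quadratically stable* if some $P\succ0$ satisfies $A^\top PA\prec P$ for all $A\in\mathcal M$. It is *switching stable* if all solutions of $x(t+1)=A(t)x(t)$ tend to zero whenever $A(\cdot)$ takes finitely many values in $\mathcal M$. A common strict Lyapunov function of any form implies switching stability. We use the following known facts.

**Lemma 1** ([15], [16]).

(i) A finite set is switching stable if and only if its members are strict contractions in one common norm. The same norm then works for their convex hull.

(ii) The set $\{A_0+Q\Theta Y:\|\Theta\|\le1\}$ is quadratically stable if and only if $A_0$ is stable and $\|Y(zI-A_0)^{-1}Q\|_\infty<1$.

**Lemma 2** ([12], [17]). Let $g$ be a standard Gaussian vector.

(i) If $\mathcal B=-\mathcal B$ is a Borel set, then $\Pr\{g\in h+\mathcal B\}\ge e^{-|h|^2/2}\Pr\{g\in\mathcal B\}$.

(ii) If $f$ is $\lambda$-Lipschitz and $s>0$, each of the events $\pm(f(g)-\mathbb Ef(g))\ge s$ has probability at most $e^{-s^2/(2\lambda^2)}$.

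(iii) (Sudakov) If $Z_1,\dots,Z_M$ are centered and jointly Gaussian with $\mathbb E(Z_i-Z_j)^2\ge d^2$ for $i\ne j$, then $\mathbb E\max_iZ_i\ge c_Sd\sqrt{\ln M}$ for a universal $c_S>0$.

### B. Problem setup

Consider
$$x(t+1)=A_\star x(t)+B_\star u(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.$$
The pair $(A_\star,B_\star)$ is unknown and controllable, and $B_\star$ has full column rank. Its largest controllability index is denoted by $\nu$, so $\nu\ge n/m$.

As in [1], the designer masks the data with secret matrices $F_1$ and $G_1$, where $I+G_1$ is invertible. From clean data of full rank, the service provider, called Cloud, obtains
$$\bar A=A_\star+B_\star F_1,\qquad \bar B=B_\star(I+G_1).$$
Let the columns of $Q$ be an orthonormal basis of $\operatorname{im}\bar B=\operatorname{im}B_\star$. Cloud knows that the closed-loop matrix lies in
$$\mathcal F=\{\bar A+QK:K\in\mathbb R^{m\times n}\}.$$
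For stable $A\in\mathcal F$, define the *response* $H_A(z)=(zI-A)^{-1}Q$. The transfer matrix from an actuator attack to the state is $H_AQ^\top B_\star$. The constant factor $Q^\top B_\star$ belongs to open-loop privacy and is not studied here.

We describe a scheme by its *candidate set*. This is a set $\mathcal M\subseteq\mathcal F$ of stable matrices, known to Cloud, that contains the closed loop for every value of the secret.

**Assumption 1.** Either $m=1$, or there is $A_0\in\mathcal F$ such that $A_0+QK\in\mathcal M$ implies $A_0+QUK\in\mathcal M$ for every orthogonal $U$.

**Remark 1.** The second alternative holds whenever the perturbation is constrained only by a bound on $|Kx|$ for each $x$. In [1], Cloud returns a gain $\bar K$, a budget $\bar\gamma$ and a matrix $\bar P\succ0$. With $J=[I\;\;\bar K^\top]^\top$, the designer applies
$$K_\star=F_1+(I+G_1)\bar K+\Delta J,\qquad\|\Delta\|\le\bar\gamma/\|B_\star\|,\tag{1}$$
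where $\Delta$ is secret. Taking $\Theta=Q^\top B_\star\Delta$ shows that the closed loop lies in
$$\{\bar A+\bar B\bar K+Q\Theta J:\|\Theta\|\le\bar\gamma\}.\tag{2}$$
This set satisfies Assumption 1. By [1, Lem. 1], it is quadratically stable with $P=\bar P^{-1}$.

Fix $\alpha\in(0,1/100]$ and let $0<\varepsilon\le1/2$. Throughout, $c$ and $C$ denote positive constants that depend only on $m$ and $\alpha$.

A guess $\hat H$ is *accurate* for a response $H$ if
$$\hat H(z)=H(z)\big(I+E(z)\big),\qquad\|E(z)\|\le\varepsilon,\tag{3}$$
outside a subset of $\mathbb T$ of measure at most $\alpha$. The *effective key length* $\Lambda(\mathcal M)$ is the binary logarithm of the size of a smallest list that contains an accurate guess for each $H_A$, $A\in\mathcal M$.

By drawing from this list, Cloud succeeds with probability at least $2^{-\Lambda(\mathcal M)}$, however the secret is chosen. Conversely, if some distribution of the secret makes every guess succeed with probability at most $p$, then $\Lambda(\mathcal M)\ge\log_2(1/p)$. All our lower bounds on $\Lambda$ are proved in this stronger form.

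**Problem 1.** Under Assumption 1, determine the suprema $\Lambda_1,\Lambda_2,\Lambda_3$ of $\Lambda(\mathcal M)$ subject to, respectively:

- P1. $\mathcal M$ is quadratically stable.
- P2. $\mathcal M$ is switching stable.
- P3. Each member of $\mathcal M$ is stable.

Requirement P2 is also necessary if the designer wants to be free to replace the secret at arbitrary times.

## III. Key length for systems without disturbance

Let $A_0\in\mathcal F$ be stable and write $H_0=H_{A_0}$. The Gramian $W=\int H_0H_0^*\,d\mu\succ0$ solves $W=A_0WA_0^\top+QQ^\top$. For $A=A_0+QK$ and $L=KH_0$, we have
$$H_A=H_0(I-L)^{-1},\qquad\det(I-L)=\frac{\chi_A}{\chi_{A_0}},\qquad\|L\|_2^2=\operatorname{tr}(KWK^\top).\tag{4}$$

Call $A_1,\dots,A_M\in\mathcal M$ a *chain* if $H_{A_i}$ is not accurate for $H_{A_j}$ whenever $i<j$. A chain that cannot be extended contains an accurate guess for every member of $\mathcal M$. To bound $\Lambda(\mathcal M)$, it thus suffices to bound $\log_2M$ for all chains. We write $A_i=A_0+QK_i$ and $L_i=K_iH_0$.

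**Lemma 3.** Suppose that $\|L_i\|_2^2\le m$ and that the segment from $A_0$ to $A_i$ consists of stable matrices, for each member of a chain. Then
$$\mu\{\|L_i-L_j\|>c_0\varepsilon\}\ge\alpha/2\qquad(i\ne j),$$
where $c_0=(\alpha/6)^{4m}(1+2\sqrt{m/\alpha})^{1-m}$.

*Proof.* Let $i<j$. By (4), $I-sL_i(z)$ is nonsingular for $s\in[0,1]$ and $|z|\ge1$. Hence $I-L_i(z)$ has no eigenvalue in $(-\infty,0]$. Using the principal matrix logarithm, define
$$\phi=\exp\Big(-\frac1{4m}\operatorname{tr}\operatorname{Log}(I-L_i)\Big).$$
This function is holomorphic on $|z|\ge1$, with $\phi(\infty)=1$ and $|\arg\phi|\le\pi/4$. Therefore
$$\int|\det(I-L_i)|^{-1/(4m)}d\mu=\int|\phi|\,d\mu\le\sqrt2\int\operatorname{Re}\phi\,d\mu=\sqrt2.$$
By Markov's inequality, each of the bounds
$$|\det(I-L_i)|\ge(\alpha/6)^{4m},\qquad\|L_i\|\le2\sqrt{m/\alpha}$$
fails on a set of measure at most $\alpha/4$. Where both hold, the least singular value of $I-L_i$ is at least $c_0$.

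Finally, $H_{A_i}=H_{A_j}(I+E)$ with $E(I-L_i)=L_i-L_j$. By the definition of a chain, $\|E\|>\varepsilon$ on a set of measure greater than $\alpha$. The claim follows. $\square$

### A. Key length under a quadratic certificate

A quadratic certificate confines the secret to an ellipsoid whose squared semi-axes have a bounded sum. We combine this observation with the Gaussian shift argument for metric entropy [12].

**Proposition 1.** Let $\mathcal M$ be quadratically stable and satisfy Assumption 1. Then:

(i) *Random guessing:* For every $\delta>0$, Cloud can choose a stable $A_0\in\mathcal F$ and a Gaussian matrix $\hat K$ such that, for every $A_0+QK\in\mathcal M$,
$$\Pr\big\{\|(\hat K-K)H_0\|_2\le\delta\sqrt m\big\}\ge\tfrac12e^{-m^2/\delta^2}.$$

(ii) *Key length:* $\Lambda(\mathcal M)\le C\varepsilon^{-2}$.

*Proof of (i):* Let $P$ be the certificate and $\rho=\operatorname{tr}(Q^\top PQ)/m$. We first find $A_0$ such that
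$$A_0^\top PA_0+\rho K^\top K\prec P\quad\text{whenever }A_0+QK\in\mathcal M.\tag{5}$$
If $m=1$, take $A_0=\bar A-\rho^{-1}QQ^\top P\bar A$. Then $Q^\top PA_0=0$, so (5) is the Lyapunov inequality itself. Otherwise, take $A_0$ from Assumption 1 and average the Lyapunov inequality for $A_0+QUK$ over all signed permutation matrices $U$.

By (5), $A_0$ is stable. The matrix $S=(P-A_0^\top PA_0)/\rho$ satisfies
$$K^\top K\prec S,\qquad\operatorname{tr}(SW)=\rho^{-1}\operatorname{tr}(PQQ^\top)=m.\tag{6}$$
Thus $K=\Upsilon S^{1/2}$ with $\|\Upsilon\|_F^2\le m$.

Let $\hat K=\tau\Xi S^{1/2}$, where $\tau^2=\delta^2/(2m)$ and $\Xi\in\mathbb R^{m\times n}$ has independent standard Gaussian entries. By (4) and (6), $\mathbb E\|\hat KH_0\|_2^2=m\delta^2/2$. The symmetric event $\|\hat KH_0\|_2\le\delta\sqrt m$ therefore has probability at least $1/2$. Apply Lemma 2(i) with the shift $\Upsilon/\tau$.

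*Proof of (ii):* Consider a chain. By (6), $\|L_i\|_2^2\le m$. Both $A_0$ and $A_i$ are strict contractions in the norm defined by $P$, so Lemma 3 applies. It gives $\|L_i-L_j\|_2>c_0\varepsilon\sqrt{\alpha/2}$.

Choose $\delta$ with $2\delta\sqrt m=c_0\varepsilon\sqrt{\alpha/2}$. The events in (i) for $K_1,\dots,K_M$ are then disjoint, so $M\le2e^{m^2/\delta^2}$. $\square$

**Remark 2.** Proposition 1 applies to the scheme of [1] for every $m$ and every distribution of $\Delta$. That secret has $m(n+m)$ real entries, but neither $n$ nor $\bar\gamma$ appears in the bounds.

### B. Key length under an arbitrary certificate

One might hope to do much better with polytopic, polynomial or other Lyapunov functions. The next result rules this out.

**Proposition 2.** Let $\mathcal M$ be switching stable and satisfy Assumption 1. Then
$$\Lambda(\mathcal M)\le C\varepsilon^{-2}\log(2n).$$

For fixed accuracy, a list of polynomially many guesses thus suffices. No stability margin or bound on the system matrices is assumed.

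The proof is in the Appendix. It drives a central closed loop with a random periodic input. If $\mathcal M$ contains too many distinguishable members, then at every time some convex combination of their gains reproduces this input from the current state. The periodic trajectory is then a solution of the switched system, which is impossible.

### C. A mechanism with linear key length

We now require only P3. By the Brunovský form [18], Cloud can compute a nilpotent $A_0\in\mathcal F$, a unit vector $v\in\mathbb R^m$ and a matrix $R\in\mathbb R^{\nu\times n}$ with the following property. Along $x(t+1)=A_0x(t)+Qw(t)$, the vector $y=Rx$ obeys
$$y_1(t+1)=v^\top w(t),\qquad y_{i+1}(t+1)=y_i(t).\tag{7}$$
For $l\in\mathbb R^\nu$, the gain $K_l=vl^\top R$ therefore satisfies
$$K_lH_0=\ell(z)\,vv^\top,\qquad\ell(z)=\sum_{i=1}^\nu l_iz^{-i}.\tag{8}$$

We need many well-separated polynomials $\ell$ with a small maximum modulus. Such families are known from low-peak multicarrier coding [14], and interpolation with the Fejér kernel is enough here. Let $k\ge1$, $p=2k+1$ and $\zeta=e^{2\pi\mathrm j/p}$. For $\sigma\in\{-1,1\}^k$ and $\eta>0$, set
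$$\varphi(z)=\Big|\frac1p\sum_{i=0}^{p-1}z^i\Big|^2,\qquad q_\sigma(z)=\sum_{r=1}^k\sigma_r\big(\varphi(z\zeta^r)+\varphi(z\zeta^{-r})\big)$$
on $\mathbb T$, and define
$$\ell_\sigma(z)=\eta z^{-p}q_\sigma(z).\tag{9}$$
This is a real linear combination of $z^{-1},\dots,z^{-(4k+1)}$. Denote its coefficient vector by $l_\sigma$, padded with zeros when needed.

**Lemma 4.**

(i) We have $\|\ell_\sigma\|_\infty\le\eta$. If $\sigma$ and $\sigma'$ differ in at least $k/4$ entries, then $\mu\{|\ell_\sigma-\ell_{\sigma'}|\ge\eta\}\ge1/12$.

(ii) Let $H_0$ be any response and let $\|L\|_\infty,\|L'\|_\infty\le1/2$. If one guess is accurate for both $H_0(I-L)^{-1}$ and $H_0(I-L')^{-1}$, then $\mu\{\|L-L'\|>6\varepsilon\}\le2\alpha$.

*Proof.* The $p$ functions $\varphi(z\zeta^r)$, $0\le r<p$, are nonnegative and sum to one. Hence $|q_\sigma|\le1$. For $|\theta|\le\pi/(2p)$,
$$\varphi(e^{\mathrm j\theta})=\Big(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Big)^2\ge\frac8{\pi^2}>\frac34.$$
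Thus $\sigma_rq_\sigma\ge1/2$ on two arcs around $\zeta^{\pm r}$ of total measure $1/p$. These arcs are disjoint for different $r$, and $k/(4p)\ge1/12$. This proves (i).

For (ii), let $E$ and $E'$ be the two errors in (3). Since $H_0$ has full column rank, $(I-L)^{-1}(I+E)=(I-L')^{-1}(I+E')$ outside a set of measure at most $2\alpha$. There,
$$L'-L=(E-E')(I+E')^{-1}(I-L'),$$
and the norm of the right side is at most $2\varepsilon\cdot2\cdot\frac32$. $\square$

The mechanism works as follows. Cloud returns $R$, together with $\bar K$ and $\bar v$ such that $\bar A+\bar B\bar K=A_0$ and $\bar B\bar v=Qv$. The designer draws $\sigma$ uniformly and applies
$$K_\star=F_1+(I+G_1)\big(\bar K+\bar v\,l_\sigma^\top R\big).\tag{10}$$
This requires a trigonometric sum and matrix products. No bound on $\|B_\star\|$ is needed.

**Proposition 3.** Let $1\le k\le(\nu-1)/4$ and $6\varepsilon<\eta\le1/2$. The controller (10) has the following properties:

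(i) *Stability:* $A_\star+B_\star K_\star$ is stable, with response $H_0(I-L)^{-1}$ and $\|L\|_\infty\le\eta$.

(ii) *Open-loop privacy:* Cloud receives exactly the same data as in [1].

(iii) *Closed-loop privacy:* Every guess of Cloud is accurate with probability at most $e^{-k/8}$.

*Proof.* The closed-loop matrix is $A_0+QK_{l_\sigma}$. Statement (i) follows from (8), Lemma 4(i) and the small-gain theorem. Statement (ii) holds by construction.

For (iii), fix a guess. Since $1/12>2\alpha$, Lemma 4 shows that any two secrets for which it is accurate differ in fewer than $k/4$ entries. These secrets lie in a Hamming ball of radius $k/4$, which has probability at most $e^{-k/8}$ by Hoeffding's inequality. Cloud's guess is independent of $\sigma$, so the claim follows. $\square$

We now collect the answer to Problem 1.

**Theorem 1.** Let $0<\varepsilon\le1/100$. For every system of Section II-B, with candidate sets satisfying Assumption 1:

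(i) If $\nu\ge\varepsilon^{-2}$, then $c\varepsilon^{-2}\le\Lambda_1\le C\varepsilon^{-2}$.

(ii) If $\nu\ge\varepsilon^{-6}$, then $c\varepsilon^{-2}\log n\le\Lambda_2\le C\varepsilon^{-2}\log n$.

(iii) If $\nu\ge5$, then $\Lambda_3\ge cn$. If $m=1$, then $\Lambda_3\le Cn/\varepsilon$.

*Proof of (i):* The upper bound is Proposition 1. For the lower bound, let $\eta=7\varepsilon$ and
$$k=\lfloor1/(300\varepsilon^2)\rfloor.\tag{11}$$
Then $4k+1\le1/(60\varepsilon^2)\le\nu$. Let $R_k$ consist of the first $4k+1$ rows of $R$. By (7),
$$\eta^2\|R_kH_0\|_\infty^2=\eta^2(4k+1)\le49/60.$$
By Lemma 1(ii), the set $\{A_0+Q\Theta R_k:\|\Theta\|\le\eta\}$ is quadratically stable. It satisfies Assumption 1 and contains all closed loops of Proposition 3, so its key length is at least $k/8$.

*Proof of (ii):* The upper bound is Proposition 2. For the lower bound, we use a Sidon set $D\subseteq\{1,\dots,\nu\}$, that is, a set in which a sum of two elements determines the summands up to order. By [19], there is one with at least $\sqrt{\nu/8}$ elements.

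Take $k$ from (11) and $b=\lfloor\nu^{1/6}\rfloor\ge100$. Since $kb\le\sqrt\nu/300$, the set $D$ contains $k$ disjoint blocks of size $b$. The secret consists of one uniformly chosen element $d_r$ from each block, and
$$\ell(z)=\frac1{2k}\sum_{r=1}^kz^{-d_r}.$$
Let $\mathcal M$ consist of all $A_0+QUK_l$ with such an $l$ and an orthogonal $U$. Under any switching, the feedback term satisfies $|w(t)|\le\frac12\max_i|y_i(t)|$. By (7), this maximum is at least halved every $\nu$ steps. Hence $w\to0$ and $x\to0$, so $\mathcal M$ is switching stable.

Suppose two secrets differ in at least $k/2$ blocks, and let $f=\ell-\ell'$. Then $\|f\|_2^2\ge1/(4k)$, while the Sidon property gives $\int|f|^4d\mu\le2\|f\|_2^4$. By the Paley–Zygmund inequality,
$$\mu\{|f|^2\ge1/(8k)\}\ge1/8>2\alpha.$$
As $1/(8k)>36\varepsilon^2$, Lemma 4(ii) excludes a common accurate guess.

A random secret agrees with a given one in more than $k/2$ blocks with probability at most $2^kb^{-k/2}$. This bounds the success probability of every guess. Therefore
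$$\Lambda(\mathcal M)\ge\tfrac k2\log_2(b/4)\ge c\varepsilon^{-2}\log n.$$

*Proof of (iii):* Use Proposition 3 with $\eta=1/2$ and $k=\lfloor(\nu-1)/4\rfloor$. Including all rotated gains $UK_{l_\sigma}$ gives Assumption 1 and preserves stability by the small-gain theorem. This proves the lower bound.

Now let $m=1$. For stable $A$, the continuous phase of $\chi_A(e^{\mathrm j\theta})$ increases from $0$ to $2\pi n$ on $[0,2\pi]$. Monotone functions with values in $[0,1]$ can be covered by $e^{O(1/\delta)}$ balls of radius $\delta$ in $L_2$ [20, Thm. 2.7.5]. Hence at most $e^{Cn/\delta}$ stable matrices $\hat A\in\mathcal F$ approximate all these phases within $\delta$.

For such a pair, $f=\log(\chi_A/\chi_{\hat A})$ is holomorphic on $|z|\ge1$ and vanishes at infinity. Its imaginary part is the phase difference, so $\|f\|_2=\sqrt2\|\operatorname{Im}f\|_2\le\sqrt2\delta$. By (4), $H_{\hat A}=H_Ae^f$. With $\delta=\varepsilon\sqrt{\alpha/8}$, we have $|f|\le\varepsilon/2$ outside a set of measure at most $\alpha$. There $|e^f-1|\le\varepsilon$, as required. $\square$

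**Remark 3.** Assumption 1 cannot be dropped. Let $m\ge2$, choose a unit vector $v'\perp v$, and replace $K_l$ by $v'l^\top R$. By (7), the closed loops of Proposition 3 become block triangular with respect to $\ker R$, with fixed nilpotent diagonal blocks. Scaling down the off-diagonal block shows that this finite set is quadratically stable. The proof of Proposition 3(iii) is unchanged.

This example hides a coupling between inputs but leaves the poles public. For the characteristic polynomial, the quadratic bound holds without Assumption 1. Indeed, the proof of Proposition 1 does not use orthonormality of $Q$. In a basis with $Q^\top PQ=I$, the single-input choice of $A_0$ gives (5) for every $m$. Since $\det(I+E)=\chi_A/\chi_{\hat A}$, a list of $2^{C/\varepsilon^2}$ polynomials makes this ratio differ from one by at most $(1+\varepsilon)^m-1$, outside a set of measure $\alpha$.

## IV. Key length for systems with disturbance

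Suppose the data are affected by a disturbance that satisfies the bound assumed in [1]. The program in [1, Thm. 2] certifies all pairs within distance $\bar\gamma$ of a set that contains $(\bar A,\bar B)$. Hence (2) is again quadratically stable. The privacy analysis of [1] allows Cloud to know the disturbance, and thus $(\bar A,\bar B)$. For that Cloud, Propositions 1 and 2 apply unchanged.

The controller (10), on the other hand, relies on a deadbeat design that may be sensitive to model errors. We therefore keep the robust gain of [1] and add memory. Fix $\Delta$ as in (1); it may even be public. For any $k\ge1$, take $l_\sigma$ from (9) with $\eta=1/2$ and uniform $\sigma$, and apply
$$u(t)=\big(F_1+(I+G_1)\bar K\big)x(t)+\sum_{i=1}^{4k+1}(l_\sigma)_i\,\Delta Jx(t-i).\tag{12}$$
Set $A_0=\bar A+\bar B\bar K$ and $L_0=Q^\top B_\star\Delta JH_0$.

**Theorem 2.** Let $(\bar K,\bar\gamma)$ come from a feasible point of the program in [1, Thm. 2]. Then:

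(i) *Stability:* The controller (12) stabilizes the system for every $\sigma$.

(ii) *Closed-loop privacy:* If $\|L_0(z)\|>12\varepsilon$ outside a set of measure $\alpha$, every guess of the closed-loop response is accurate with probability at most $e^{-k/8}$.

*Proof.* Lemma 1(ii), applied to (2), gives $\|L_0\|_\infty<1$. The response under (12) is $H_0(I-\ell_\sigma L_0)^{-1}$, and $\|\ell_\sigma L_0\|_\infty\le1/2$. The small-gain theorem gives (i).

If $\sigma$ and $\sigma'$ differ in at least $k/4$ entries, Lemma 4(i) gives $\|(\ell_\sigma-\ell_{\sigma'})L_0\|>6\varepsilon$ on a set of measure at least $1/12-\alpha>2\alpha$. The proof of Proposition 3(iii) now applies. $\square$

If $\Delta J\ne0$, as required in [1], controllability makes $L_0$ a nonzero rational function. The condition in (ii) then holds for all sufficiently small $\varepsilon$, independently of $k$.

## V. Case study

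### A. Secrets drawn without regard to the dynamics

A natural way to choose $\Delta$ in (1) is to draw independent, identically distributed symmetric entries and rescale the matrix to fit the budget. Its distribution is then invariant under signed permutations of the columns, so
$$\mathbb E\,\Theta^\top\Theta\preceq\frac{m\bar\gamma^2}{n+m}I.$$
Let $A_0=\bar A+\bar B\bar K$. Lemma 1(ii) gives $\bar\gamma^2\|JH_0\|_2^2\le m$. If Cloud simply guesses $H_0$, its error in (3) is $E=-\Theta JH_0$, and
$$\mathbb E\|E\|_2^2\le\frac{m^2}{n+m}.$$
For one input and $400$ states, the root-mean-square relative error is below $5\%$, whatever the budget. For fixed $m$, $\alpha$ and $\varepsilon$, this single guess is accurate with probability tending to one as $n$ grows.

### B. Sinusoidal injection attacks

Let $m=1$, and suppose the adversary knows $B_\star$, as in Policy (IV) of [1]. It injects a sinusoid and wants the steady-state peak of $|x(t)|$ to approach a detector threshold without exceeding it.

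At almost every frequency where (3) holds, the peak predicted from $\hat H$ is $|1+E|$ times the true peak. The adversary sets the predicted peak to $1-\varepsilon$ times the threshold. The true peak then lies between $(1-\varepsilon)/(1+\varepsilon)$ times the threshold and the threshold itself. One accurate guess thus gives a nearly optimal steady-state attack at all but a fraction $\alpha$ of frequencies. This does not cover a prescribed single frequency, such as the constant bias studied in [1].

## VI. Conclusion

We have determined how much a secret perturbation of a feedback gain can hide, for one input or for a fixed number of inputs with rotation-invariant perturbations. At a fixed small accuracy, the largest key length is bounded under a quadratic certificate and logarithmic in $n$ under an arbitrary common Lyapunov function. It is at least linear when each closed loop only has to be stable by itself. Open questions include sharp constants, and whether the logarithmic bound holds for the characteristic polynomials of multi-input sets that violate Assumption 1.

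## VII. Appendix: proof of Proposition 2

Fix a chain $A_1,\dots,A_M$. We first choose a center, using the mean-square computation behind the uncertainty threshold principle [13].

**Lemma 5.** There is $A_0\in\operatorname{conv}\mathcal M$ such that $\|L_i\|_2^2\le m$ for all $i$.

*Proof.* Let $K$ be a random matrix with finitely many values, $\mathbb EK=0$ and $A_0+QK\in\mathcal M$. Suppose that $\mathbb E[KXK^\top]$ is a multiple of $I$ for every $X\succeq0$. We claim that
$$\mathbb E\|KH_0\|_2^2<m.\tag{13}$$
Run $x(t+1)=(A_0+QK(t))x(t)$ with independent copies of $K$ and an independent initial state of second moment $QQ^\top$. By Lemma 1(i), $A_0$ is stable and $X=\sum_t\mathbb E\,x(t)x(t)^\top$ is finite. Writing $\mathbb E[KXK^\top]=\tau I$, we obtain
$$X=A_0XA_0^\top+(1+\tau)QQ^\top.$$
Thus $X=(1+\tau)W$ and $m\tau=(1+\tau)\mathbb E\|KH_0\|_2^2$, which proves (13).

If $m\ge2$, take $A_0$ from Assumption 1. Apply (13) to $K=UK_i$, where $U$ is a uniformly random signed permutation matrix.

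If $m=1$, the functions $f_i(A)=\|(A_i-A)H_A\|_2^2$ are continuous on the polytope $\operatorname{conv}\{A_1,\dots,A_M\}$, whose members are stable. The set-valued map
$$A\mapsto\operatorname{conv}\{A_i:f_i(A)=\max_jf_j(A)\}$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $A_0=\sum_ip_iA_i$, where the probabilities $p_i$ are supported on the maximizing indices. Let $K=K_i$ with probability $p_i$. Then $\mathbb EK=0$, and (13) gives
$$\max_j\|L_j\|_2^2=\sum_ip_if_i(A_0)<1.\qquad\square$$

By Lemma 1(i), this center satisfies the hypotheses of Lemma 3. Next, we replace the unit circle by a grid of polynomial size. The poles of $A_0$ may be arbitrarily close to the circle, so some grid points must be discarded.

**Lemma 6.** Let $N=\lceil32n^2/\alpha\rceil$. There is a set $\mathcal Z$ of $N$th roots of unity, closed under conjugation, such that $W_N=\frac1N\sum_{z\in\mathcal Z}H_0(z)H_0(z)^*$ satisfies
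$$\operatorname{tr}(K_iW_NK_i^\top)\le2m,\tag{14}$$
$$\operatorname{tr}\big((K_i-K_j)W_N(K_i-K_j)^\top\big)\ge c_0^2\varepsilon^2\alpha/4\qquad(i\ne j).\tag{15}$$

*Proof.* Let $\mu_N$ be the uniform measure on the $N$th roots of unity. For a matrix $Y$ and $s\ge0$, consider $\mathcal S=\{z:\|YH_0(z)\|_F^2>s\}$. Multiplying by $|\chi_{A_0}|^2$ shows that $\mathcal S$ is the positivity set of a trigonometric polynomial of degree at most $n$. It is a union of at most $2n$ arcs, so
$$|\mu_N(\mathcal S)-\mu(\mathcal S)|\le2n/N\le\alpha/16.\tag{16}$$

The function $\Gamma=\|W^{-1/2}H_0\|_F^2$ has mean $n$. Let $\mathcal Z$ consist of the grid points with $\Gamma\le8n/\alpha$. By Markov's inequality and (16), at most a fraction $3\alpha/16$ of the grid is discarded.

On $\mathcal Z$, we have $\|L_i\|_F^2\le\|K_iW^{1/2}\|_F^2\,\Gamma\le8mn/\alpha$. Consequently,
$$\operatorname{tr}(K_iW_NK_i^\top)\le\int_0^{8mn/\alpha}\mu_N\{\|L_i\|_F^2>s\}\,ds\le m+\frac{8mn}\alpha\cdot\frac{2n}N\le2m.$$

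By Lemma 3 and (16), $\|L_i-L_j\|_F>c_0\varepsilon$ on at least a fraction $7\alpha/16$ of the grid. At least a fraction $\alpha/4$ remains after discarding, which proves (15). $\square$

*Proof of Proposition 2:* Draw $N$ independent standard Gaussian vectors in $\mathbb R^m$. Remove the discrete Fourier components of this sequence outside $\mathcal Z$, and extend the result periodically to a signal $w$. This signal is real, and each $w(t)$ is centered Gaussian with covariance at most $I$.

Let $x$ be the unique $N$-periodic solution of
$$x(t+1)=A_0x(t)+Qw(t).$$
Each $x(t)$ is centered Gaussian with covariance $W_N$. With $e_1,\dots,e_m$ the standard basis, define
$$h(x)=\max_{i\le M,\;r\le m}e_r^\top K_ix,\qquad\omega=\mathbb Eh(x(0)).$$

*Upper bound on $\omega$.* Put $s=2\sqrt{m\ln(4N)}$ and suppose that $\omega\ge\sqrt m+2s$. By (14), the function $g\mapsto h(W_N^{1/2}g)$ is $\sqrt{2m}$-Lipschitz. By Lemma 2(ii), each of the events
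$$h(x(t))\le\omega-s,\qquad h(-x(t))\le\omega-s,\qquad|w(t)|\ge\sqrt m+s$$
has probability at most $1/(4N)$. Some realization avoids all $3N$ events in one period. For this realization,
$$|w(t)|<\min\{h(x(t)),h(-x(t))\}\quad\text{for all }t.\tag{17}$$
In particular, $x(t)\ne0$.

If $m=1$, then (17) places $w(t)$ between $\min_iK_ix(t)$ and $\max_iK_ix(t)$. If $m\ge2$, then $|w(t)|<|K_ix(t)|$ for some $i$. Hence $w(t)=\theta UK_ix(t)$ for some $\theta\in[0,1)$ and orthogonal $U$, and $\theta UK_i$ is a convex combination of $\pm UK_i$.

In both cases, $w(t)=K(t)x(t)$ with $A_0+QK(t)\in\operatorname{conv}\mathcal M$. One period involves only finitely many members of $\mathcal M$. By Lemma 1(i), some norm of $x(t)$ decreases strictly at every step of this period. This contradicts $x(N)=x(0)$. We conclude that
$$\omega<\sqrt m+2s\le5\sqrt{m\ln(4N)}.\tag{18}$$

*Lower bound on $\omega$.* Let $\xi_1,\dots,\xi_m$ be independent copies of $x(0)$, and set $Z_i=\sum_re_r^\top K_i\xi_r$. Then $\mathbb E\max_iZ_i\le m\omega$, and $\mathbb E(Z_i-Z_j)^2$ is the left side of (15). Lemma 2(iii) gives
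$$\tfrac12c_Sc_0\,\varepsilon\sqrt{\alpha\ln M}\le m\omega.$$
Together with (18), this yields
$$\ln M\le\frac{100\,m^3\ln(4N)}{c_S^2c_0^2\,\alpha\,\varepsilon^2}\le C\varepsilon^{-2}\log(2n).$$
Since the chain was arbitrary, the proposition follows. $\square$
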